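# Limits of Exploiting Sparsity in Exact Formulations of Robust Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

Abstract— **An $m\times m$ robust linear matrix inequality (LMI) of degree $D$ in one uncertain parameter can be rewritten exactly with LMIs of size $m(\lfloor D/2\rfloor+1)$. For $m=1$, sparsity is known to reduce this size to about half the number of monomials. This paper shows that no such general reduction exists for any $m\ge2$. Our lower bounds apply to all exact semidefinite formulations, with any finite number of LMIs, auxiliary variables and subregions. On every parameter interval, size of order $md$ is necessary and sufficient for constraints of degree eight in any family of monomials that contains 1, has degree $d$, and has exponents without a common divisor. For $m\ge10$, the same holds with degree two in place of eight. If the interval contains the origin, an explicit family of 19 monomials requires size $m(D/2-10)$, so the dense formulation is optimal up to an additive $11m$. Conversely, if the exponents have distinct $m$-fold sums and the interval avoids the origin, a finite division of the interval gives an exact formulation whose LMI size is independent of the degree.**

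## I. Introduction

In a robust semidefinite program (robust SDP), a linear matrix inequality (LMI) has to hold for all values of some uncertain parameters [3]. When the parameters enter polynomially, the sum-of-squares (SOS) technique replaces this constraint by finitely many ordinary LMIs [18]. Their size grows with the degree, even if few monomials occur in the constraint.

It is therefore natural to ask how far sparsity can reduce the size. Oishi and Isaka [13] described a sparse constraint by a rectilinear Steiner arborescence joining its exponents. Jennawasin [10] used this graph to select monomial bases for the region-dividing SOS scheme of [11], and proved that the error of the reduced problem tends to zero as the division is refined. An arborescence has at least as many vertices as the degree, so these LMIs still grow linearly with the degree.

We study exact formulations in the case of one parameter, where they always exist. For a scalar constraint the answer is known. Averkov and Scheiderer [2] proved that $n$ monomials can be handled exactly with LMIs of size $\lceil n/2\rceil$, whatever the degree. Scheiderer [17] extended this bound to arbitrary linear systems on algebraic curves. One might expect a matrix version, with size depending only on $n$ and the matrix order $m$.

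In this paper, we show that there is no such version, and that the obstacle lies in additive relations among the exponents.

- Let $A$ be any exponent set with $0\in A$, $\gcd A=1$ and $\max A=d$. On every interval, the smallest LMI size is of order $md$ for the eightfold sumset of $A$ when $m\ge2$, and for $A+A$ when $m\ge10$ (Theorem 1).
- On an interval containing the origin, and for $m\ge2$, there is a support with 19 elements for which no formulation improves on the dense SOS formulation by more than $11m$ (Theorem 2).
- On an interval avoiding the origin, supports with distinct $m$-fold sums do admit LMIs of size independent of the degree (Theorem 3).

The size measure is Averkov's semidefinite extension degree [1]. The lower bounds of [1], [7], [14] rest on neighborliness and cannot exceed the dimension of the cone. Bounds from algebraic degree [9] do not restrict the size when the number of LMIs is free. Sparse hierarchies for polynomial matrix inequalities are developed in [12]. To our knowledge, no lower bound growing with the degree was available for a fixed number of monomials.

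Our proofs start from Scheiderer's SOS characterization of the extension degree [16]. We also use the idea of passing to lowest-order terms, which appears in the nonexistence proofs of [15], [8]. The reduction to monomials with fractional exponents in Section III-D is related to a result of Bodirsky, Kummer and Thom [5]. The main new argument is that a small formulation cannot distinguish a plane curve of high degree from the plane, together with a family of $2\times2$ matrices that does distinguish them.

Section II gives definitions and known facts. Section III states and proves the results. Section IV illustrates them, and Section V concludes.

Throughout, $\Theta\subset\mathbb R$ is a compact interval with nonempty interior. For a finite set $A\subset\mathbb Z_+$, the set of sums of $r$ elements of $A$, with repetition allowed, is denoted by $rA$. The unit vectors are $e_1,e_2,\dots$. A function is *Nash* if it is analytic and semialgebraic. Standard facts on semialgebraic functions can be found in [4].

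## II. Preliminaries

### A. A robust LMI and its exact formulations

For a finite-dimensional space $L\subset\mathbb R[\theta]$, let
$$\mathcal P_m(L,\Theta)=\{F=F^{\mathrm T}\in L^{m\times m}\mid F(\theta)\succeq O\ \ \forall\theta\in\Theta\}.$$
A finite *support* $S\subset\mathbb Z_+$ is identified with the span of $\{\theta^\alpha\mid\alpha\in S\}$. The constraint of a robust SDP says that an affine function of the decision variables lies in such a cone. The cone itself is the feasible region when the decision variables are the coefficients of $F$.

**Definition 1:** [1] An *exact formulation of size $k$* of a convex set $K$ is a representation
$$K=\{F\mid \exists\lambda:\ \mathcal A_1(F,\lambda)\succeq O,\dots,\mathcal A_r(F,\lambda)\succeq O\},$$
where the $\mathcal A_i$ are affine maps into symmetric matrices of order at most $k$. The number $r$ and the dimension of $\lambda$ are finite but unrestricted. The least such $k$ is denoted by $\operatorname{sxdeg}K$.

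We write $\kappa_m(L,\Theta)=\operatorname{sxdeg}\mathcal P_m(L,\Theta)$.

By the matrix Markov–Lukács theorem [6], a polynomial matrix of degree at most $D$ is positive semidefinite on $[a,b]$ if and only if it equals $S_0+(\theta-a)(b-\theta)S_1$ for even $D$, or $(\theta-a)S_0+(b-\theta)S_1$ for odd $D$. Here $S_0,S_1$ are SOS matrices and each summand has degree at most $D$. This *dense formulation* gives
$$\kappa_m(S,\Theta)\le m(\lfloor D/2\rfloor+1),\qquad D=\max S.\tag{1}$$

We also use Finsler's lemma in its compact form. Suppose that $G(\theta)$ and $H(\theta)$ are continuous on a compact set, and that $G(\theta)$ is positive definite on $\ker H(\theta)^{\mathrm T}$ at each point. Then $G+\lambda HH^{\mathrm T}\succ O$ on the whole set for large $\lambda$.

### B. Sums of squares from a family of spaces

By a *family* $\mathcal U$ we mean a finite collection of finite-dimensional spaces of $\mathbb R^r$-valued functions on a common set. Its *width* is the largest dimension of a member. Let $\Sigma(\mathcal U)$ be the set of finite sums $\sum_j q_jq_j^{\mathrm T}$ in which each $q_j$ lies in some member of $\mathcal U$.

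**Proposition 1:** [16, Prop. 1.7, Thm. 2.10, Rem. 2.12] Let $K$ be a convex cone with $\operatorname{sxdeg}K\le k$, where $k\ge1$. Then its dual cone satisfies $\operatorname{sxdeg}K^*\le k$. Moreover, there is a family $\mathcal U$ of width at most $k$, consisting of scalar semialgebraic functions on $K^*$, such that $\Sigma(\mathcal U)$ contains every linear function that is nonnegative on $K^*$.

The next lemma allows us to take limits of families.

**Lemma 1:** Let $\mathcal U=\{U_\nu\}$, and let $(u_{\nu i})_i$ be a basis of $U_\nu$. Suppose that $u^\tau_{\nu i}\to u_{\nu i}$ and $F^\tau\to F$ pointwise as $\tau\downarrow0$. If $F^\tau\in\Sigma(\{\operatorname{span}_i u^\tau_{\nu i}\}_\nu)$ for all small $\tau>0$, then $F\in\Sigma(\mathcal U)$.

*Proof:* Let $B^\tau_\nu$ be the matrix with columns $u^\tau_{\nu i}$, and write $F^\tau=\sum_\nu B^\tau_\nu Z^\tau_\nu(B_\nu^\tau)^{\mathrm T}$ with constant $Z^\tau_\nu\succeq O$. Choose finitely many points $\omega$ on which each limit basis remains linearly independent. Then
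$$\sum_\omega\operatorname{tr}F^\tau(\omega)=\sum_\nu\operatorname{tr}\Big(Z^\tau_\nu\sum_\omega B^\tau_\nu(\omega)^{\mathrm T}B^\tau_\nu(\omega)\Big).$$
The left side converges, and the inner sums converge to positive definite matrices. Hence the $Z^\tau_\nu$ are bounded as $\tau\downarrow0$, and we can pass to a convergent subsequence. ■

## III. Main Results

### A. The smallest size of an exact formulation

The first theorem concerns constraints of fixed degree in an arbitrary family of monomials.

**Theorem 1:** Let $A\subset\mathbb Z_+$ be finite with $0\in A$, $\gcd A=1$ and $d=\max A$. For every $\Theta$,
$$\frac{md}{16}\le\kappa_m(8A,\Theta)\le m(4d+1)\qquad(m\ge2),$$
$$\frac{md}{80}\le\kappa_m(2A,\Theta)\le m(d+1)\qquad(m\ge10).$$

**Remark 1:** The condition on the gcd is a normalization, since a common divisor $g$ is removed by taking $\theta^g$ as the parameter. For these supports, this substitution is thus the only way to save more than a constant factor.

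The second theorem determines the leading constant for an explicit support. For an integer $\ell\ge5$, let
$$S_\ell=\{i+j\ell\mid 0\le i\le4,\ 0\le j\le2\}\cup\{3\ell,\ 3\ell+1,\ 3\ell+2,\ 4\ell\}.$$
This set has 19 elements, and its maximum is $D=4\ell$.

**Theorem 2:** If $0\in\Theta$ and $m\ge2$, then
$$m(D/2-10)\le\kappa_m(S_\ell,\Theta)\le m(D/2+1).$$

**Remark 2:** The lower bounds also apply to exactness of optimal values. Take any division and any monomial bases containing 1 in the scheme of [10], and let $K\subseteq\mathcal P_m$ be the cone of matrices that it certifies. Suppose its LMIs are smaller than $\kappa_m$. By Proposition 1, the closure $K^{**}$ differs from $\mathcal P_m$, so some $F\notin K$ is positive definite on $\Theta$. The problem of minimizing $t$ subject to $tI+F(\theta)\succeq O$ on $\Theta$ then has a negative optimal value, while its approximation has a nonnegative one.

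The supports above have many additive relations. We say that $S$ has *distinct $m$-fold sums* if different multisets of $m$ elements of $S$ have different sums.

**Theorem 3:** Suppose that $0\notin\Theta$ and that $S$ has distinct $m$-fold sums. Put $n=|S|$, $D=\max S$ and $N=\binom{m+n-1}{m}$. There is $h_0>0$, depending only on $m$, $S$ and $\Theta$, with the following property. For every subinterval $[a,b]\subseteq\Theta$ with $0<b-a\le h_0$, every $F\in\mathcal P_m(S,\Theta)$ can be written as
$$F=\sum_{j=0}^{D}(\theta-a)^j(b-\theta)^{D-j}Q_j,\qquad \deg Q_j<N,\quad Q_j\succeq O\text{ on }[a,b].\tag{2}$$
Consequently, $\kappa_m(S,\Theta)\le m\lceil N/2\rceil$.

**Remark 3:** For fixed $m$ and $n$, the hypothesis excludes finitely many linear equations on the exponents. It therefore holds for all but a fraction $O(1/D)$ of the $n$-element subsets of $\{0,\dots,D\}$. For $m=1$ it always holds, and the bound agrees with [2]. Only the size of the LMIs is independent of $D$. Their number is not.

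### B. From an arbitrary formulation to SOS matrices

We first show that every exact formulation yields, on some subinterval, a matrix SOS formulation of no larger size. We repeatedly use the invariance of $\mathcal P_m=\mathcal P_m(L,\Theta)$ under constant congruences.

**Proposition 2:** Let $L\ne\{0\}$ and $k=\kappa_m(L,\Theta)$. There are an open interval $J\subset\Theta$ and a family $\mathcal U$ of width at most $k$, consisting of Nash maps $J\to\mathbb R^m$, such that $\mathcal P_m\subseteq\Sigma(\mathcal U)$ on $J$. If $\Theta\supseteq[0,b]$ for some $b>0$, one can take $J=(0,\epsilon)$.

*Proof:* Compose the functions of Proposition 1 with the map sending $(\theta,w)\in\Theta\times\mathbb R^m$ to the functional $F\mapsto w^{\mathrm T}F(\theta)w$. This gives a family $\mathcal V$ of width at most $k$ of semialgebraic functions of $(\theta,w)$, such that $w^{\mathrm T}F(\theta)w\in\Sigma(\mathcal V)$ for all $F\in\mathcal P_m$.

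These functions are Nash outside the zero set of a nonzero polynomial $h(\theta,w)$. Choose $w_0\ne0$ with $h(\cdot,w_0)\not\equiv0$, and let $J\subset\Theta$ be any open interval free of zeros of $h(\cdot,w_0)$. After a congruence, we may assume $w_0=e_1$.

Put $w=(1,z)$ with $z\in\mathbb R^{m-1}$. Each function in $V\in\mathcal V$ has a Taylor expansion in $z$ whose coefficients are Nash on $J$. Let $V_0\subseteq V$ consist of the functions with zero expansion. Using the filtration by order in $z$, choose a basis $(u_i)$ of a complement of $V_0$ whose lowest homogeneous parts $u_i^0$ are linearly independent. If $o_i$ is the degree of $u_i^0$ in $z$, then
$$\tau^{-o_i}u_i(\theta,(1,\tau z))\to u_i^0(\theta,z)\qquad(\tau\downarrow0).$$

Let $F\in\mathcal P_m$ and $C_\tau=\operatorname{diag}(1,\tau^{-1},\dots,\tau^{-1})$. Evaluate a representation of $C_\tau FC_\tau$ at $w=(1,\tau z)$. This expresses $(1,z)^{\mathrm T}F(\theta)(1,z)$ as a sum of squares of rescaled functions. Delete the components in $V_0$ from these functions. At any fixed $(\theta,z)$, this does not change the sum once $\tau$ is small.

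By Lemma 1, $(1,z)^{\mathrm T}F(\theta)(1,z)$ is a sum of squares of functions from the spaces $\operatorname{span}_i u^0_i$. These functions are polynomials in $z$, and the sum has degree at most two in $z$. Hence each function that occurs has the form $q(\theta)^{\mathrm T}(1,z)$. For each $V$, let $U$ be the space of all $q$ with $q^{\mathrm T}(1,z)\in\operatorname{span}_iu^0_i$. Then $\dim U\le k$, and comparing coefficients in $z$ gives $F=\sum qq^{\mathrm T}$. ■

The next lemma accounts for the factor $m$ in Theorem 1.

**Lemma 2:** In Proposition 2, let $1\le r\le m$. Then $\mathcal P_r(L,\Theta)\subseteq\Sigma(\mathcal U')$ on $J$, for a family $\mathcal U'$ of Nash maps of width at most $rk/m$.

*Proof:* For $U\in\mathcal U$ and a subspace $E\subseteq\mathbb R^m$, let $U^E$ consist of the elements of $U$ with values in $E$. If $g_1,\dots,g_j$ is a basis of $E$, then $U^E$ is the kernel of $q\mapsto q\wedge g_1\wedge\dots\wedge g_j$. Thus $\dim U^E$ has a constant value $f_U(j)$ for generic $g_1,\dots,g_j$.

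Choose a basis $g_1,\dots,g_m$ of $\mathbb R^m$ all of whose subsets are generic for all $U$. We have $U^{E\cap E'}=U^E\cap U^{E'}$ and $U^{E+E'}\supseteq U^E+U^{E'}$. Applied to spans of such subsets, these give
$$f_U(j-1)+f_U(j+1)\ge2f_U(j).$$
Since $f_U(0)=0$ and $f_U(m)\le k$, convexity gives $f_U(r)\le rk/m$.

Let $g=[g_1\ \cdots\ g_r]$ and $F\in\mathcal P_r$. Then $gFg^{\mathrm T}\in\mathcal P_m$, and every $q$ in a representation of this matrix takes values in $E=\operatorname{range}g$. Applying a left inverse of $g$ to the spaces $U^E$ gives $\mathcal U'$. ■

### C. A proof of Theorem 1

We prove a more general statement about plane curves.

**Assumption 1:** The polynomials $\xi,\eta\in\mathbb R[\theta]$ satisfy:

(a) $\xi$ is injective on $\Theta$;

(b) no nonzero $R\in\mathbb R[X,Y]$ of total degree less than $d$ has $R(\xi,\eta)\equiv0$.

**Proposition 3:** Suppose that Assumption 1 holds. If $m\ge2$ and $L$ contains all $\xi^i\eta^j$ with $i+j\le8$, then $\kappa_m(L,\Theta)\ge md/16$. If $m\ge10$ and $L$ contains all $\xi^i\eta^j$ with $i+j\le2$, then $\kappa_m(L,\Theta)\ge md/80$.

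Three lemmas are needed. The first extends a small set of functions from the curve to the plane, preserving their linear relations of low degree.

**Lemma 3:** Let $u=(u_1,\dots,u_K)^{\mathrm T}$ be analytic on $J$, with $4K<d$. For all but finitely many $s\in J$, we have $\xi'(s)\ne0$ and there is an analytic germ $\tilde u(X,Y)$ at $(\xi(s),\eta(s))$ such that:

(i) $\tilde u(\xi,\eta)=u$ near $s$;

(ii) if $\rho\in\mathbb R[X,Y]^{1\times K}$ has degree at most four and $\rho(\xi,\eta)u\equiv0$, then $\rho\tilde u\equiv0$.

*Proof:* Let $r\le K$ be the rank over $\mathbb R(X,Y)$ of the set of all rows $\rho$ as in (ii). After reordering the $u_i$, some $r$ of these rows form a matrix $[R_1\ R_2]$ with $R_1$ square and $\det R_1\ne0$. If $r=0$, read $\det R_1=1$. We have $\deg\det R_1\le4K<d$, so $\det R_1(\xi,\eta)$ is a nonzero polynomial in $\theta$. Let $s$ avoid its zeros and those of $\xi'$.

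Split $u=(u^{(1)},u^{(2)})$ accordingly. With the local inverse of $\xi$ at $s$, define
$$\tilde u^{(2)}(X,Y)=u^{(2)}(\xi^{-1}(X)),\qquad\tilde u^{(1)}=-R_1^{-1}R_2\tilde u^{(2)}.$$
Since $[R_1\ R_2]$ annihilates $u$ on the curve, (i) holds. Every $\rho$ is a combination of the rows of $[R_1\ R_2]$ over $\mathbb R(X,Y)$, which gives (ii). ■

We next construct the test matrices. For an interior point $s$ of $\Theta$ with $\xi'(s)\ne0$, take the affine coordinates
$$x=X-\xi(s),\qquad y=Y-\eta(s)-\frac{\eta'(s)}{\xi'(s)}\,x.$$
We also regard $x,y$ as functions of $\theta$ by substituting $(X,Y)=(\xi,\eta)$. Then $s$ is the only zero of $x$ in $\Theta$, this zero is simple, and $y=O(x^2)$ near $s$. For $\sigma>0$, let
$$M_\sigma=\begin{bmatrix}x^2y^4+2\sigma y^3&-x^5y^2-\sigma x^3y+\tfrac12\sigma^2x\\[2pt]-x^5y^2-\sigma x^3y+\tfrac12\sigma^2x&x^8\end{bmatrix},$$
$$v=\begin{bmatrix}x^3\\y^2\end{bmatrix},\qquad\Phi_\sigma=\begin{bmatrix}I_2\\v^{\mathrm T}/\sigma\end{bmatrix},\qquad c=\begin{bmatrix}xy^2\\-x^4\\x^2y\end{bmatrix}.$$

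**Lemma 4:** There are numbers $\varepsilon(\sigma)=o(\sigma^2)$ such that $F_{s,\sigma}=M_\sigma+\varepsilon(\sigma)I$ is positive definite on $\Theta$. Moreover, $\Phi_\sigma F_{s,\sigma}\Phi_\sigma^{\mathrm T}\to cc^{\mathrm T}$ pointwise as $\sigma\downarrow0$.

*Proof:* Direct expansion gives
$$M_\sigma=bb^{\mathrm T}+\sigma^2E,\qquad b=\begin{bmatrix}xy^2+\sigma y/x\\-x^4\end{bmatrix},\qquad E=\begin{bmatrix}-y^2/x^2&x/2\\x/2&0\end{bmatrix},\tag{3}$$
$$\det M_\sigma=\sigma^3x^4y-\tfrac14\sigma^4x^2.\tag{4}$$
The matrix $E$ is continuous on $\Theta$ and vanishes at $s$. Given $\delta>0$, (3) shows that $M_\sigma\succeq-\delta\sigma^2I$ on a neighborhood of $s$ that does not depend on $\sigma$. Outside this neighborhood, the entry $x^8$ is bounded away from zero, and its Schur complement is uniformly $O(\sigma^3)$ by (4). Hence
$$\varepsilon(\sigma)=\max\{0,-\min_\Theta\lambda_{\min}(M_\sigma)\}+\sigma^3$$
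is $o(\sigma^2)$, and it makes $F_{s,\sigma}$ positive definite.

Next, $v^{\mathrm T}b=\sigma x^2y$, so $\Phi_\sigma b\to c$. Also $v^{\mathrm T}Ev=0$, so $\sigma^2\Phi_\sigma E\Phi_\sigma^{\mathrm T}\to O$. Finally, $\varepsilon(\sigma)\Phi_\sigma\Phi_\sigma^{\mathrm T}\to O$. ■

**Lemma 5:** Let $\mathcal U$ be a family of analytic maps $J\to\mathbb R^2$ such that $\Sigma(\mathcal U)$ contains all the matrices $F_{s,\sigma}$. Then its width is at least $d/8$.

*Proof:* Suppose that the width is less than $d/8$. For each $U\in\mathcal U$, apply Lemma 3 to the $2\dim U$ components of a basis. Choose $s\in J$ that is admissible for all $U$. By linearity, each $q\in U$ now has an extension $\tilde q$ to the plane.

Write $U=U_0\oplus U_1$, where $U_0=\{q\in U\mid v^{\mathrm T}q\equiv0\}$. For $q\in U_0$ and $p\in U_1$,
$$\Phi_\sigma q=(q_1,q_2,0)^{\mathrm T},\qquad\sigma\Phi_\sigma p\to(0,0,v^{\mathrm T}p)^{\mathrm T}.$$
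These limits are linearly independent when $q$ and $p$ run over bases of $U_0$ and $U_1$. Lemmas 1 and 4 therefore give a finite sum
$$cc^{\mathrm T}=\sum\gamma\gamma^{\mathrm T},\qquad\gamma=(q_1,q_2,v^{\mathrm T}p)^{\mathrm T},\tag{5}$$
where, in each term, $q$ and $p$ lie in the same member of $\mathcal U$.

The rows $(x^3,y^2,0)$ and $(x,0,-y)$ annihilate $c$. Hence they annihilate every $\gamma$ in (5):
$$x^3q_1+y^2q_2=0,\qquad xq_1=y(x^3p_1+y^2p_2).$$
These relations have degree at most four. By Lemma 3, they also hold for $\tilde q$ and $\tilde p$, as identities of power series in the independent variables $x$ and $y$.

The first identity gives $\tilde q=\alpha\cdot(y^2,-x^3)^{\mathrm T}$ for a power series $\alpha$. The second then becomes
$$\alpha xy=x^3\tilde p_1+y^2\tilde p_2.$$
The right side contains neither of the monomials $xy$ and $x^2y$. Thus $\alpha$ contains neither of the monomials $1$ and $x$.

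Now return to the curve, where $y=O(x^2)$. There $\alpha=O(x^2)$, and so $q_2=O(x^5)$ near $s$. This holds for every term of (5). The $(2,2)$ entry of (5) then reads $x^8=O(x^{10})$, a contradiction. ■

*Proof of Proposition 3.* Let $k=\kappa_m(L,\Theta)$. In the first case, all $F_{s,\sigma}$ lie in $\mathcal P_2(L,\Theta)$. Lemma 2 with $r=2$ and Lemma 5 give $2k/m\ge d/8$.

In the second case, we use matrix dilation as in [13]. Let
$$W=\begin{bmatrix}1&\xi&\eta&\xi^2&\xi\eta&\eta^2&0&0&0&0\\0&0&0&0&0&0&1&\xi&\xi^2&\xi^3\end{bmatrix}^{\mathrm T}.$$
Consider the entries of $F_{s,\sigma}$ as polynomials in $(\xi,\eta)$. The $(1,1)$ entry has degree at most six. The $(2,2)$ entry has degree eight in $\xi$ alone. The $(1,2)$ entry is $x^3$ times a polynomial of degree at most four, plus an affine term. Hence $F_{s,\sigma}=W^{\mathrm T}GW$ for a symmetric $10\times10$ matrix $G$ of degree at most two in $(\xi,\eta)$.

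Each of the eight nonconstant entries of $W$ is $\xi$ or $\eta$ times an earlier entry in its column. These relations form a $10\times8$ matrix $H$, affine in $(\xi,\eta)$, with $\ker H^{\mathrm T}=\operatorname{range}W$ at every point. By Finsler's lemma, $G+\lambda HH^{\mathrm T}\in\mathcal P_{10}(L,\Theta)$ for large $\lambda$. Also,
$$W^{\mathrm T}(G+\lambda HH^{\mathrm T})W=F_{s,\sigma}.$$
Take $\mathcal U'$ from Lemma 2 with $r=10$. Lemma 5 applies to the family $\{W^{\mathrm T}U\mid U\in\mathcal U'\}$ and gives $10k/m\ge d/8$. ■

*Proof of Theorem 1.* The upper bounds follow from (1). For the lower bounds, choose an odd $a\in A$, and put
$$\xi=\theta^a,\qquad\eta=\sum_{\beta\in A}\theta^\beta.$$
Assumption 1(a) is clear.

Suppose that $R\ne0$ and $R(\xi,\eta)\equiv0$. For every $a$th root of unity $\zeta$, the polynomial $\eta(\zeta\theta)$ is a root of $R(\theta^a,Y)$. These $a$ roots are distinct because $\gcd A=1$. Thus $\prod_\zeta(Y-\eta(\zeta\theta))$ divides $R(\theta^a,Y)$ in $\mathbb C[\theta,Y]$. The product has degree $ad$ in $\theta$, so $R$ has degree at least $d$ in $X$. Hence Assumption 1(b) holds, and Proposition 3 completes the proof. ■

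**Remark 4:** Proposition 3 also covers frequency-domain inequalities with a long delay. Take $\theta=\cos\omega\in[-1,1]$, $\xi=\theta$ and $\eta=\cos d\omega$. The curve is the graph of a polynomial of degree $d$. So for $m\ge2$, the cone of positive semidefinite matrix cosine polynomials with frequencies $i+jd$, $|i|+|j|\le8$, requires size at least $md/16$.

### D. A proof of Theorem 2

Replacing $\theta$ by $-\theta$ if necessary, we assume $\Theta\supseteq[0,b]$ with $b>0$. Scaling toward the origin will turn an arbitrary formulation into a monomial one. A *generalized polynomial* is a finite linear combination of powers $\theta^\alpha$ with $\alpha\in\mathbb Q$. We write $\mathcal P_m(S,\mathbb R)$ for the cone of matrices with support in $S$ that are positive semidefinite on the whole line.

**Lemma 6:** Let $m\ge2$ and $k=\kappa_m(S,\Theta)$. There is a family $\mathcal V$ of pairs $(q_1,q_2)^{\mathrm T}$ of generalized polynomials, in which every $q_2$ has at most $k/m$ terms, such that $\mathcal P_2(S,\mathbb R)\subseteq\Sigma(\mathcal V)$.

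*Proof:* Take $\mathcal U$ and $J=(0,\epsilon)$ from Proposition 2. By Puiseux expansion, each nonzero element of $U\in\mathcal U$ has the form $\theta^\alpha(g+o(1))$ as $\theta\downarrow0$, with $\alpha\in\mathbb Q$ and $g\ne0$. Using the filtration by $\alpha$, choose a basis $(u_i)$ with linearly independent leading terms $\theta^{\alpha_i}g_i$. Then $\tau^{-\alpha_i}u_i(\tau\theta)\to\theta^{\alpha_i}g_i$.

If $F\in\mathcal P_m(S,\mathbb R)$, then $F(\theta/\tau)\in\mathcal P_m(S,\Theta)$. Substitute $\tau\theta$ for $\theta$ in its representation and apply Lemma 1. This gives $\mathcal P_m(S,\mathbb R)\subseteq\Sigma(\mathcal U')$, where each member of $\mathcal U'$ has the form
$$\bigoplus_\alpha\theta^\alpha E_\alpha,\qquad E_\alpha\subseteq\mathbb R^m,\qquad\sum_\alpha\dim E_\alpha\le k.$$
The resulting identities hold on $J$, hence as identities of generalized polynomials.

After a congruence, $e_2$ lies in none of the finitely many proper subspaces $E_\alpha$. Let $C_\tau=\operatorname{diag}(1,\tau,1,\dots,1)$. By congruence invariance, the family $C_\tau\mathcal U'$ also represents all of $\mathcal P_m(S,\mathbb R)$ when $\tau>0$. If $E_\alpha=\mathbb R^m$, it is unchanged by $C_\tau$. Otherwise, the image of a basis of $E_\alpha$ converges to a basis of $C_0E_\alpha$, since $\ker C_0=\mathbb Re_2$.

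Apply Lemma 1 again. In each limit space, the second component involves only the exponents with $E_\alpha=\mathbb R^m$, and there are at most $k/m$ of them. Pad $2\times2$ matrices with zeros and keep the first two components to obtain $\mathcal V$. ■

In the rest of this subsection, put
$$x=(1-\theta)^2,\qquad y=1+\theta^\ell,\qquad v=\begin{bmatrix}y^2-x\\xy\end{bmatrix}.$$

**Lemma 7:** Let $q\in\mathbb R[\theta]^2$ have degree at most $2\ell$. If $p=v^{\mathrm T}q$ is nonzero and has degree at most three, then $q_2$ has at least $2\ell-10$ terms.

*Proof:* With $\mu=yq_1+xq_2$, we have
$$x^2q_2=py-\mu(y^2-x).\tag{6}$$
Comparing degrees gives $\deg\mu\le4$. Define
$$\rho_1=p-\mu(1-x),\qquad\rho_2=\rho_1+\theta^\ell(p-2\mu).$$
Then $\deg\rho_1\le6$, $\deg\rho_2\le\ell+4$, and (6) reads $x^2q_2=\rho_2-\theta^{2\ell}\mu$. Thus $q_2$ agrees with the power series $\rho_1/x^2$ below degree $\ell$, and with $\rho_2/x^2$ below degree $2\ell$.

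Modulo $x^2=(1-\theta)^4$, equation (6) gives
$$(y^2-x)\rho_1\equiv p(y-1)(y+x),\qquad(y^2-x)\rho_2\equiv\theta^{2\ell}py.$$
On the right sides, $p$ vanishes to order at most three at $\theta=1$, and the other factors do not vanish there. Hence neither $\rho_1$ nor $\rho_2$ is divisible by $x^2$.

By partial fractions, for $j\ge0$ with $j>\deg\rho_i-4$, the coefficient of $\theta^j$ in $\rho_i/x^2$ is a nonzero polynomial in $j$ of degree at most three. So at most three coefficients of $q_2$ vanish in each of the ranges $3\le j\le\ell-1$ and $\ell+1\le j\le2\ell-1$. These ranges contain $2\ell-4$ indices in total. ■

*Proof of Theorem 2.* The upper bound is (1). For the lower bound, let $k=\kappa_m(S_\ell,\Theta)$ and take $\mathcal V$ from Lemma 6. Terms of extreme degree cannot cancel in a sum of squares. We may therefore restrict each member of $\mathcal V$ to its elements with exponents in $[0,2\ell]$.

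Let
$$g=\begin{bmatrix}xy\\x-y^2\end{bmatrix},\qquad G=\begin{bmatrix}x&-y/2\\-y/2&1\end{bmatrix}.$$
The vector $g$ has no real zero, and
$$g^{\mathrm T}v=0,\qquad v^{\mathrm T}Gv=x^3=(1-\theta)^6.$$
For $\delta>0$, the matrix $G+\delta(1+\theta^{4\ell})I$ is positive definite for large $|\theta|$. It is also positive definite on $\ker g^{\mathrm T}=\mathbb Rv$ at every real $\theta$. Finsler's lemma gives $\lambda>0$, depending on $\delta$, such that
$$F_\delta=G+\delta(1+\theta^{4\ell})I+\lambda gg^{\mathrm T}\succ O\quad\text{on }\mathbb R.$$
The entries of $gg^{\mathrm T}$ are $x^2y^2$, $x^2y-xy^3$ and $(x-y^2)^2$. Hence $F_\delta$ has support in $S_\ell$, and $F_\delta\in\Sigma(\mathcal V)$.

As $\delta\downarrow0$, we have $v^{\mathrm T}F_\delta v\to(1-\theta)^6$. Lemma 1, applied to the fixed family $\{v^{\mathrm T}V\mid V\in\mathcal V\}$, yields
$$(1-\theta)^6=\sum_j(v^{\mathrm T}q^{(j)})^2.$$
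So some element $q$ of a member of $\mathcal V$ has $v^{\mathrm T}q\ne0$, with all exponents of $v^{\mathrm T}q$ in $[0,3]$.

Choose $\alpha\in[0,1)$ such that $v^{\mathrm T}q$ has an exponent in $\alpha+\mathbb Z$. Keep only the terms of $q$ with exponents in this class, and divide by $\theta^\alpha$. Since $v$ has integer exponents, the result satisfies the hypotheses of Lemma 7. Its second component has at most $k/m$ terms. Therefore $k/m\ge2\ell-10=D/2-10$. ■

### E. A proof of Theorem 3

Both lower bounds used positive semidefinite matrices that are singular for every $\theta$ but have no constant null vector. Distinct $m$-fold sums exclude such matrices.

Replacing $\theta$ by $-\theta$ if necessary, we assume $\Theta\subset(0,\infty)$. The set
$$\mathcal K=\Big\{F\in\mathcal P_m(S,\Theta)\ \Big|\ \int_\Theta F\,d\theta=I\Big\}$$
is compact, because $\int_\Theta\operatorname{tr}F\,d\theta=m$ bounds the $L^1$ norm of $F$.

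**Lemma 8:** There is $c>0$ such that every $F\in\mathcal K$ admits a real polynomial $w$ of degree less than $N$ with
$$w\ge0\quad\text{and}\quad F\succeq cwI\quad\text{on }\Theta.$$
These polynomials can be chosen with leading coefficient $\pm1$ and uniformly bounded coefficients.

*Proof:* Let $F=\sum_{\alpha\in S}F_\alpha\theta^\alpha\in\mathcal K$. The form $\det\sum_\alpha F_\alpha z_\alpha$ is nonzero, since it equals 1 at $z_\alpha=\int_\Theta\theta^\alpha d\theta$. It has at most $N$ monomials, and the substitution $z_\alpha=\theta^\alpha$ sends them to distinct powers of $\theta$. Thus $\det F\not\equiv0$. By Descartes' rule of signs, $\det F$ has fewer than $N$ zeros in $\Theta$, counted with multiplicity.

Fix $F^*\in\mathcal K$. Choose a closed rectangle $\Omega\subset\mathbb C$, symmetric about the real axis and with $\Theta$ in its interior, such that $\det F^*$ has no zero in $\Omega\setminus\Theta$. For $F\in\mathcal K$ near $F^*$, let $w_F$ be the real monic polynomial whose zeros are those of $\det F$ in $\Omega$, with multiplicities.

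By Rouché's theorem, $\deg w_F=\deg w_{F^*}<N$, and $w_F\to w_{F^*}$ as $F\to F^*$. The polynomial $\det F/w_F$ therefore converges to $\det F^*/w_{F^*}$, which has no zero in $\Theta$. With a suitable sign $w=\pm w_F$, the quotient $\det F/w$ is bounded below on $\Theta$ by a positive constant, uniformly for $F$ near $F^*$. In particular, $w\ge0$ on $\Theta$.

Let $B$ bound $\|F(\theta)\|$ on $\mathcal K\times\Theta$. Then $\lambda_{\min}(F)\ge\det F/B^{m-1}$, which proves the claim near $F^*$. A finite cover of $\mathcal K$ completes the proof. ■

*Proof of Theorem 3.* Let $F\in\mathcal K$, take $w$ from Lemma 8, and put $h=b-a$. Entrywise division by $(\theta-a)w$ gives symmetric polynomial matrices $R$ and $Q$ with
$$F=R+(\theta-a)wQ,\qquad\deg R\le\deg w<N.$$
The coefficients of $Q$ are bounded uniformly in $F$ and $a$. Write
$$F=\Big(R-\frac c2wI\Big)+w\Big(\frac c2I+(\theta-a)Q\Big).\tag{7}$$
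On $[a,b]$, the first term is bounded below by $w\,(c/2-O(h))I$.

Put $t=(\theta-a)/h$ and $\beta_j=\binom Djt^j(1-t)^{D-j}$, so that $\sum_j\beta_j=1$. As a polynomial in $t$, the matrix $(\theta-a)Q$ has degree at most $D$ and coefficients $O(h)$. Hence
$$\frac c2I+(\theta-a)Q=\sum_{j=0}^D\beta_jZ_j,\qquad Z_j=\frac c2I+O(h).$$
All these estimates are uniform in $F$ and $a$. So there is $h_0>0$ such that, for $h\le h_0$, the first term of (7) is positive semidefinite on $[a,b]$ and all $Z_j\succeq O$. Then
$$F=\sum_{j=0}^D\beta_j\Big(R-\frac c2wI+wZ_j\Big)$$
has the form (2).

Now let $F\in\mathcal P_m(S,\Theta)$ be arbitrary. Every null vector of $\int_\Theta F$ is a constant null vector of $F$. After a congruence, we thus have $F=F'\oplus O$ with $\int_\Theta F'=I$. Replace the zero block by a suitable positive multiple of $\theta^DI$ to get an element of $\mathcal K$. Compressing its representation to the first block gives (2) for $F$.

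Finally, divide $\Theta$ into finitely many intervals of length at most $h_0$, and impose (2) on each. This describes $\mathcal P_m(S,\Theta)$ exactly. By (1), each condition on a $Q_j$ has an exact formulation of size $m(\lfloor(N-1)/2\rfloor+1)=m\lceil N/2\rceil$. ■

## IV. Example

Table I evaluates the bounds for several supports. Here $A=\{0,1,d\}$ with $d=10^6$. This set has distinct $m$-fold sums whenever $m<d$.

TABLE I. SIZE OF THE DENSE FORMULATION AND BOUNDS ON THE SMALLEST SIZE

| Support | Monomials | $\Theta$ | $m$ | Dense size (1) | $\kappa_m$ | Source |
|---|---|---|---|---|---|---|
| $S_{250}$ | 19 | $[0,1]$ | 1 | 501 | $\le10$ | [2] |
| $S_{250}$ | 19 | $[0,1]$ | 2 | 1,002 | $\ge980$ | Theorem 2 |
| $A$ | 3 | $[1,2]$ | 2 | 1,000,002 | $\le6$ | Theorem 3 |
| $8A$ | 45 | $[1,2]$ | 2 | 8,000,002 | $\ge125{,}000$ | Theorem 1 |
| $A$ | 3 | $[1,2]$ | 10 | 5,000,010 | $\le330$ | Theorem 3 |
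| $2A$ | 6 | $[1,2]$ | 10 | 10,000,010 | $\ge125{,}000$ | Theorem 1 |

The first two rows have the same support and interval. Sparsity reduces the size at least fiftyfold for a scalar constraint, but by less than 3% for a $2\times2$ constraint. The last two rows show the effect of additive structure. Affine dependence on $(\theta,\theta^d)$ allows a size independent of $d$, whereas quadratic dependence forces linear growth.

## V. Conclusion

For one-parameter robust LMIs of order at least two, the number of monomials does not control the size of an exact formulation. The dense SOS formulation is optimal up to a constant factor for the sumset supports of Theorem 1, on every interval. On intervals containing the origin, it is optimal up to $11m$ for an explicit support with 19 elements. Away from the origin, region division removes the degree from the LMI size when the exponents have distinct $m$-fold sums.

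The lower bounds concern exactness and do not restrict asymptotically exact approximations. It remains open to classify the supports between the two regimes, and to decide whether the bound for $2A$ holds, up to a constant, for $2\le m\le9$.
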